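\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{When does the bootstrap work for every growth rate of the dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe the first $d_n$ coordinates of $n$ independent copies of a fixed centered random sequence $Z\neq0$ and approximate the law of $V_n=n\|\overline X_n\|^2$ by Efron's bootstrap. Ferger showed that the Kolmogorov error tends to zero almost surely for every $d_n\to\infty$, if $Z$ is a square-integrable element of $l^2$. We determine all $Z$ for which this conclusion holds. It is necessary and sufficient that the coordinates have finite variances, that the truncated covariance matrices have bounded effective rank, and that an explicit series converges. For $Z$ in $l^2$ this makes Ferger's moment condition necessary. Outside $l^2$ the exact requirement can be a fourth moment or an $x^2\log x$ moment. We also prove a lower bound for arbitrary procedures. If, for a given covariance matrix $\Gamma$, the bootstrap is not consistent in probability for all centered $Z$ with that covariance and all $d_n\to\infty$, then no estimator of the law of $V_n$ is. When the rows of $\Gamma$ are square-summable, this happens exactly if the trace is infinite.
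\end{abstract}

\section{Introduction}

Since Bai and Saranadasa \cite{Bai} and Chen and Qin \cite{ChenQin}, the squared norm $V_n=n\|\overline X_n\|^2$ has been a standard basis for testing a high-dimensional mean. Its null distribution depends on the unknown covariance matrix, so critical values are usually obtained by resampling. Pouzo \cite{Pouzo} justified a weighted bootstrap for slowly growing dimension. Xu, Zhang and Wu \cite{XuZhangWu} treated subsampling under more than four moments, and Giessing and Fan \cite{Giessing} a Gaussian bootstrap under more than three. Fang and Koike \cite{FangKoike} gave fourth-moment bounds for Efron's bootstrap. Sharp bounds for the underlying Gaussian approximation are due to Naumov, Samsonov, Spokoiny and Ulyanov \cite{Naumov} and to Zhilova \cite{Zhilova}. In these works the dimension, or an effective dimension, is tied to the sample size, and bootstrap statements hold in probability.

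Ferger \cite{Ferger} takes the data to be the first $d_n$ coordinates of i.i.d.\ copies of one random sequence $Z$. His Corollary 3 says that Efron's bootstrap is consistent \emph{almost surely}, for \emph{every} $d_n\to\infty$, provided that $Z$ is centered and $\EE\|Z\|^2<\infty$. This hypothesis excludes every sequence with unit variances, and it is natural to ask how far it can be relaxed. Converse results are classical when the sample space is fixed. On the line, almost sure bootstrap convergence forces a finite variance (Gin\'e and Zinn \cite{GZ89}, Cs\"org\H{o} and Mason \cite{CsorgoMason}, Hall \cite{Hall}), and \cite{GZ90} extends this to empirical processes and Banach spaces. Mammen \cite{Mammen} characterized consistency in probability for linear statistics in triangular arrays. These theorems do not cover the present question, where the space changes with $n$, only the norm is approximated, and no normalization or limit law is given.

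We answer the question completely. Let $\Gamma_d$ be the covariance matrix of the first $d$ coordinates, and let $R_d$ be their sum of squares divided by $\tr\Gamma_d$. By Theorem \ref{main}, Ferger's conclusion holds for a centered $Z\neq0$ if and only if all variances are finite, the ratios $\tr\Gamma_d/\|\Gamma_d\|$ are bounded, and
$$
 \sum_{n\ge1}\ \sup_{F\subset\mathbb N,\ |F|\le n}\PP\Big(\max_{d\in F}R_d>n\Big)<\infty .
$$
The series comes from Proposition \ref{slln}, a strong law for arrays which we have not found in the literature. Kolmogorov's law and the theorem of Hsu, Robbins and Erd\H{o}s \cite{HsuRobbins,Erdos} are its two extreme cases for nonnegative variables. Theorem \ref{main} also has a version for nondecreasing $d_n$, in which the strong law itself replaces the series.

Section 5 evaluates the criterion. Inside $l^2$ Ferger's condition cannot be weakened at all. For i.i.d.\ coordinates multiplied by weights that are not square-summable, the exact moment order is four. For a stationary sequence and nondecreasing $d_n$, the bootstrap works at every rate exactly when the variance is finite and the spectral measure has an atom.

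Finally, Theorem \ref{lower} shows that no other method does better if only the covariance of $Z$ is specified. It identifies the matrices $\Gamma$ for which the law of $V_n$ can be estimated consistently in probability, for all centered $Z$ with covariance $\Gamma$ and all $d_n\to\infty$. Whenever this is possible, the bootstrap does it. All our necessary conditions concern the approximation of the whole distribution function, as in \cite[Corollary 3]{Ferger}. We do not claim that they are necessary for a test to keep one particular level.

\section{The bootstrap when $d$ is finite}

Throughout, $Z,Z_1,Z_2,\ldots$ are i.i.d.\ random sequences whose coordinates $Z^{(j)}$ are integrable with mean zero. We assume that $Z^{(1)}$ is not almost surely (a.s.) zero. For $Z\ne0$ this only amounts to deleting leading coordinates. Put $c_d(x)=(x^{(1)},\ldots,x^{(d)})$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and $\|\cdot\|_{HS}$ the Hilbert--Schmidt norm.

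Under $\PP^*$ we draw $n$ indices independently and uniformly from $\{1,\ldots,n\}$. Let $w_i+1$ be the number of times that $i$ is drawn. Define
$$
 V_n(d)=\frac1n\Big\|\sum_{i=1}^n c_d(Z_i)\Big\|^2,\qquad
 W_n^*(d)=\frac1n\Big\|\sum_{i=1}^n w_i\,c_d(Z_i)\Big\|^2,
$$
$$
 \Delta_n(d)=\sup_{x\in\mathbb R}\big|\PP^*(W_n^*(d)\le x)-\PP(V_n(d)\le x)\big|.
$$
We say that the \emph{bootstrap works for} $(d_n)$ if $\Delta_n(d_n)\to0$ a.s.

For i.i.d.\ centered vectors $Y_1,\ldots,Y_n$ with covariance $\Sigma$, expanding the square gives
\begin{equation}\label{split}
 n\|\overline Y_n\|^2=\frac1n\sum_{i=1}^n\|Y_i\|^2+U_n,\qquad \EE U_n^2\le2\|\Sigma\|_{HS}^2,
\end{equation}
\begin{equation}\label{fourth}
 \EE\big(n\|\overline Y_n\|^2\big)^2\le3(\tr\Sigma)^2+n^{-1}\EE\|Y_1\|^4 .
\end{equation}

\begin{lemma}\label{PZ}
Let $s_n^2(d)=n^{-1}\sum_{i=1}^n\|c_d(Z_i)-c_d(\overline Z_n)\|^2$. Then $\EE^*W_n^*(d)=s_n^2(d)$ and $\EE^*W_n^*(d)^2\le4s_n^4(d)$. If $\PP^*(W_n^*(d)>y)<1/16$, then $s_n^2(d)\le2y$.
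\end{lemma}

\begin{proof}
Apply (\ref{split}) and (\ref{fourth}) to the empirical law of the centered sample, whose fourth moment is at most $ns_n^4(d)$. The Paley--Zygmund inequality then gives $\PP^*(W_n^*(d)\ge s_n^2(d)/2)\ge1/16$.
\end{proof}

\begin{lemma}\label{diag}
There is a constant $c>0$ such that, for all large $n$ and all $0\ne a\in\mathbb R^n$,
$$
 \PP^*\Big(\sum_{i=1}^n a_i(w_i^2-1)>c\|a\|\Big)\ge c .
$$
\end{lemma}

\begin{proof}
Let $\|a\|=1$ and $D=\sum_i a_i(w_i^2-\EE^*w_i^2)$. Since $\EE^*w_i^2=1-1/n$, the sum in the assertion differs from $D$ by at most $n^{-1/2}$.

The covariance matrix of the exchangeable vector $(w_i^2)$ has two eigenvalues. The first is $\mathrm{Var}^*(w_1^2)-\mathrm{Cov}^*(w_1^2,w_2^2)$, which tends to $3$. The second is $n^{-1}\mathrm{Var}^*(\sum_i w_i^2)=2(1-1/n)^2$, because $\sum_i w_i^2$ is twice the number of coinciding pairs of draws, and these coincidences are pairwise independent. Hence $\EE^*D^2\ge1$ for large $n$.

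The counts $w_i+1$ are distributed as i.i.d.\ Poisson(1) variables conditioned to have sum $n$. By Stirling's formula, the law of any $2n/3$ or fewer of them has a density with respect to the unconditioned law that is bounded by an absolute constant. Splitting $D$ into two halves thus gives $\EE^*D^4\le C$. By H\"older's inequality, $\EE^*D_+=\frac12\EE^*|D|\ge\frac12C^{-1/2}$. The Paley--Zygmund inequality for $D_+$ completes the proof.
\end{proof}

The next result is a version for the norm of the converse theorems quoted in the introduction. Its last step uses the truncated-mean argument of Erickson \cite{Erickson}.

\begin{proposition}\label{variance}
If $\EE\|c_d(Z)\|^2=\infty$, then a.s.\ $\Delta_n(d)>0.01$ for infinitely many $n$.
\end{proposition}

\begin{proof}
Otherwise $\Delta_n(d)\le0.01$ eventually a.s., by the Hewitt--Savage zero-one law. Put $\xi_i=\|c_d(Z_i)\|^2$, and let $y_n$ be the $0.97$-quantile of $nV_n(d)$. Then a.s., for large $n$,
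$$
 \PP^*(nW_n^*(d)>y_n)\le0.04,\qquad \PP^*(nW_n^*(d)\ge y_n)\ge0.02 .
$$
Lemma \ref{PZ} and Markov's inequality yield
\begin{equation}\label{sandwich}
 ns_n^2(d)\le2y_n,\qquad y_n\le50\,ns_n^2(d)\le50(\xi_1+\cdots+\xi_n).
\end{equation}
For $i\le n$ we have $\|c_d(Z_i)-c_d(Z_1)\|^2\le2ns_n^2(d)\le4y_n$. As $\xi_1$ is unbounded, $y_n\to\infty$. Therefore $\xi_n\le2\xi_1+8y_n\le9y_n$ eventually a.s., and the second Borel--Cantelli lemma gives
\begin{equation}\label{BC}
 \sum_n\PP(\xi_1>9y_n)<\infty .
\end{equation}

For $x>0$ let $h(x)=\EE\min(\xi_1,x)$ and $u(x)=x/h(x)$, and put $u(0)=0$. Both $h$ and $u$ are nondecreasing. Markov's inequality for $\sum_i\min(\xi_i,x)$ shows that $\PP(\xi_1+\cdots+\xi_n\ge x)\le n/u(x)$. So (\ref{sandwich}) implies $u(y_n/50)\le2n$, and hence $u(9y_n)\le900n$, for large $n$. With (\ref{BC}) it follows that $\EE u(\xi_1)<\infty$.

Choose $b$ such that $\EE[u(\xi_1)1_{\{\xi_1>b\}}]\le1/2$. By monotonicity, $\min(\xi_1,x)\le h(x)u(\xi_1)$. Thus $h(x)\le b+h(x)/2$ for all $x$, and $\EE\xi_1\le2b$. This is a contradiction.
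\end{proof}

\section{A strong law of large numbers for arrays}

We shall repeatedly use the following consequence of the bounded differences inequality and the Borel--Cantelli lemma. If, for each $n$, the variables $H_{n1},\ldots,H_{nn}$ are i.i.d.\ in a Euclidean space and their norms are bounded by a constant independent of $n$, then
\begin{equation}\label{bounded}
 \Big\|\frac1n\sum_{i=1}^nH_{ni}-\EE H_{n1}\Big\|\to0\quad\text{a.s.}
\end{equation}
The dimension and the dependence between rows play no role here. For unbounded summands the dependence between rows matters.

\begin{proposition}\label{slln}
Let $f_1,f_2,\ldots$ be nonnegative measurable functions with $\EE f_d(Z)=1$, and put
$$
 p(n)=\sup_{F\subset\mathbb N,\ 1\le|F|\le n}\PP\Big(\max_{d\in F}f_d(Z)>n\Big).
$$
If $\sum_np(n)<\infty$, then $n^{-1}\sum_{i=1}^nf_{d_n}(Z_i)\to1$ a.s.\ for every sequence $(d_n)$. If $\sum_np(n)=\infty$, then there is a sequence $d_n\to\infty$ for which these averages are a.s.\ unbounded.
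\end{proposition}

\begin{proof}
Splitting $F$ into two parts shows that $p(2^{j+1})/2\le p(n)\le2p(2^j)$ for $2^j\le n\le2^{j+1}$. Hence $\sum_np(n)$ converges if and only if $\sum_j\beta_j$ does, where $\beta_j=2^jp(2^j)$.

Assume convergence. Since $\PP(f_d(Z)>n)\le p(n)$, the variables $f_d(Z)$ are uniformly integrable. In view of (\ref{bounded}) it suffices to prove that a.s.
\begin{equation}\label{tail}
 \lim_{J\to\infty}\limsup_{n\to\infty}\frac1n\sum_{i=1}^nf_{d_n}(Z_i)1_{\{f_{d_n}(Z_i)>2^J\}}=0 .
\end{equation}
Let $F_k=\{d_n:2^{k-1}<n\le2^k\}$. For $0\le j\le k$ put $l=k-j$, and divide $F_k$ into at most $2^l$ groups of at most $2^j$ elements. For a group $F$, let $N$ be the number of $i\le2^k$ with $\max_{d\in F}f_d(Z_i)>2^j$. It is binomial with mean at most $2^l\beta_j$. With
$$
 x_{j,l}=e^22^l\beta_j+2^{l/2},
$$
Chernoff's bound gives
$$
 \PP(N\ge x_{j,l})\le\Big(\frac{e2^l\beta_j}{x_{j,l}}\Big)^{x_{j,l}}\le e^22^l\beta_j\exp(-2^{l/2}).
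$$
For the second inequality, bound one factor of the base by $e2^l\beta_j$ and the remaining power by $e^{-(x_{j,l}-1)}$. The sum of these probabilities over all groups and all $j,l$ is finite. So a.s., for large $k$, all counts satisfy $N<x_{j,l}$.

For fixed $l=m$, the probability that some count is positive is at most $4^m\beta_{k-m}$, which is summable in $k$. So a.s., for large $k$, we also have $f_d(Z_i)\le2^{k-m}$ for all $i\le2^k$ and $d\in F_k$. Now use $f1_{\{f>2^J\}}\le\sum_{j\ge J}2^{j+1}1_{\{f>2^j\}}$. For $2^{k-1}<n\le2^k$ and large $k$, the average in (\ref{tail}) is at most
$$
 4\sum_{j=J}^{k-m-1}2^{j-k}x_{j,k-j}\le4e^2\sum_{j\ge J}\beta_j+4\sum_{l>m}2^{-l/2}.
$$
Letting $m$ and $J$ tend to infinity proves (\ref{tail}).

Now assume divergence. Let $q_m(k)$ be the supremum of $\PP(\max_{d\in F}f_d(Z)>2^{k+m})$ over all $F\subset[m,\infty)$ with $1\le|F|\le2^k$. Then
$$
 p(2^{k+m})\le\sum_{d<m}\PP(f_d(Z)>2^{k+m})+2^mq_m(k).
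$$
Each $f_d(Z)$ is integrable, so $\sum_k2^kq_m(k)=\infty$ for every $m$. We can therefore choose $m_k\to\infty$ slowly and sets $F_k\subset[m_k,\infty)$ with $1\le|F_k|\le2^k$ such that
$$
 \sum_k2^k\,\PP\Big(\max_{d\in F_k}f_d(Z)>2^{k+m_k}\Big)=\infty .
$$
Let $E_k$ be the event that $f_d(Z_i)>2^{k+m_k}$ for some $d\in F_k$ and some $2^k<i\le2^{k+1}$. These events are independent and $\sum_k\PP(E_k)=\infty$, so a.s.\ infinitely many occur. Let $d_n$ run through $F_k$, with repetitions, while $2^{k+1}\le n<2^{k+2}$. Then $d_n\to\infty$, and on $E_k$ one of the corresponding averages exceeds $2^{m_k-2}$.
\end{proof}

If all $f_d$ coincide, the series converges because the mean is finite. If the $f_d(Z)$ are i.i.d., it converges exactly when their second moment is finite.

\section{The bootstrap when $d$ tends to infinity}

Consider the condition
\begin{itemize}
\item[(A)] $\EE(Z^{(j)})^2<\infty$ for every $j$.
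\end{itemize}
Under (A) put $\Gamma_d=\mathrm{Cov}[c_d(Z)]$, $\tau_d=\tr\Gamma_d$ and $R_d=\|c_d(Z)\|^2/\tau_d$. For a given sequence $(d_n)$ write
$$
 Y_{ni}=\frac{c_{d_n}(Z_i)}{\sqrt{\tau_{d_n}}},\qquad \Sigma_n=\frac{\Gamma_{d_n}}{\tau_{d_n}},\qquad m_n=\frac1n\sum_{i=1}^n\|Y_{ni}\|^2 .
$$
The other conditions are
\begin{itemize}
\item[(B)] $\sup_d\tau_d/\|\Gamma_d\|<\infty$,
\item[(C)] $\sum_{n\ge1}\sup_{1\le|F|\le n}\PP(\max_{d\in F}R_d>n)<\infty$,
\item[(U)] the variables $R_d$, $d\in\mathbb N$, are uniformly integrable.
\end{itemize}
Under (U), the weak law of large numbers gives $m_n\to1$ in probability for every $(d_n)$.

The vectors $\sqrt n\,\overline Y_n$ need not be tight in $l^2$, since part of the trace may spread over more and more coordinates. That part only shifts the squared norm. Limits of the following type are familiar from \cite{XuZhangWu,WangXu}.

\begin{lemma}\label{limit}
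For each $n$ let $H_{n1},\ldots,H_{nn}$ be i.i.d.\ centered vectors in $\mathbb R^{d_n}$. Assume that the trace of their covariance matrix tends to $1$, that its $k$-th largest eigenvalue tends to $\lambda_k$ for each $k$, and that $\lambda_1>0$. If $\EE[\|H_{n1}\|^21_{\{\|H_{n1}\|^2>\epsilon n\}}]\to0$ for all $\epsilon>0$, then the distribution function of $n\|\overline H_n\|^2$ converges uniformly to that of
$$
 V_\lambda=1+\sum_{k\ge1}\lambda_k(N_k^2-1),
$$
where the $N_k$ are i.i.d.\ standard normal.
\end{lemma}

\begin{proof}
Use an eigenbasis, padded with zeros if necessary, and fix $k$. By the Lindeberg--Feller theorem, the contribution of the first $k$ coordinates converges in distribution to $\sum_{j\le k}\lambda_jN_j^2$. Apply (\ref{split}) to the other coordinates. The diagonal part tends to $1-\sum_{j\le k}\lambda_j$ in probability, as truncation at $\epsilon n$ and Chebyshev's inequality show. The second moment of the off-diagonal part is at most $2\lambda_{k+1}+o(1)$, and $\lambda_{k+1}\le1/(k+1)$. Let $k\to\infty$. Since $\lambda_1>0$, the limit law is continuous and the convergence is uniform.
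\end{proof}

\begin{lemma}\label{UI}
Assume (A).
\begin{itemize}
\item[(i)] If the bootstrap works for $(d_n)$, then a.s.\ $s_n^2(d_n)\le64\tau_{d_n}$ and $m_n\le260$ for large $n$.
\item[(ii)] If $\limsup_nm_n\le260$ a.s.\ for every nondecreasing $d_n\to\infty$, then (U) holds.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\PP(V_n(d)>32\tau_d)\le1/32$. As soon as $\Delta_n(d_n)<1/32$, Lemma \ref{PZ} gives the first bound. By Markov's inequality and (\ref{bounded}), eventually at least half of the $Y_{ni}$ have norm at most $2$. One of these satisfies $\|Y_{ni}-\overline Y_n\|^2\le128$. Hence $\|\overline Y_n\|<14$ and $m_n\le64+14^2$.

(ii) Suppose that (U) fails. Then there is a $\delta>0$ such that, for every $N$, arbitrarily large $d$ satisfy
$$
 \delta<\EE(R_d-300N)_+\le300\sum_{n\ge N}\PP(R_d>300n).
$$
So there is a nondecreasing $d_n\to\infty$, constant on consecutive blocks, with $\sum_n\PP(R_{d_n}>300n)=\infty$. The events $\{\|Y_{nn}\|^2>300n\}$ are independent. Thus $m_n>300$ infinitely often a.s.
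\end{proof}

\begin{proposition}\label{reduction}
Assume (A), (B) and (U), and let $(d_n)$ be any sequence. Then $\Delta_n(d_n)\to0$ in probability. The bootstrap works for $(d_n)$ if and only if $m_n\to1$ a.s.
\end{proposition}

\begin{proof}
Every subsequence has a further subsequence along which the eigenvalues of $\Sigma_n$ converge, and $\lambda_1>0$ by (B). Along it, Lemma \ref{limit} applies to the $Y_{ni}$, so that $V_n(d_n)/\tau_{d_n}$ converges in distribution to $V_\lambda$.

Suppose that $m_n\to1$ a.s. For $M\ge1$ put $T_n(M)=n^{-1}\sum_i\|Y_{ni}\|^21_{\{\|Y_{ni}\|^2>M\}}$. By (\ref{bounded}), $T_n(M)-\EE T_n(M)\to0$ a.s., and by (U), $\sup_n\EE T_n(M)\to0$ as $M\to\infty$. Truncate at $\|Y_{ni}\|^2\le M$ and apply (\ref{bounded}) again. The discarded parts are bounded by $T_n(M)+\EE T_n(M)$, so a.s.
$$
 \frac1n\max_{i\le n}\|Y_{ni}\|^2\to0,\qquad\|\overline Y_n\|\to0,\qquad
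 \Big\|\frac1n\sum_{i=1}^nY_{ni}Y_{ni}'-\Sigma_n\Big\|_{HS}\to0 .
$$
Fix a sample point at which these relations and $m_n\to1$ hold. Along each of the above subsequences, Lemma \ref{limit} applies to the empirical law of the $Y_{ni}-\overline Y_n$, with the same $\lambda_k$ by Weyl's inequality. Therefore $\Delta_n(d_n)\to0$. In general $m_n\to1$ in probability, and the same argument along a.s.\ convergent subsequences gives the first assertion.

Conversely, suppose that the bootstrap works. By Lemma \ref{UI}(i), (\ref{bounded}) and the bound $\|y\|1_{\{\|y\|^2>M\}}\le\|y\|^2/\sqrt M$, we have $\limsup_n\|\overline Y_n\|\le261/\sqrt M$ for all $M$. Thus $\|\overline Y_n\|\to0$ a.s. Along the above subsequences $W_n^*(d_n)/\tau_{d_n}$ converges in distribution to $V_\lambda$. Its second moments are bounded by Lemmas \ref{PZ} and \ref{UI}(i). So its mean $s_n^2(d_n)/\tau_{d_n}$ tends to $\EE V_\lambda=1$. Hence $m_n=s_n^2(d_n)/\tau_{d_n}+\|\overline Y_n\|^2\to1$ a.s.
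\end{proof}

When (B) fails, the resampled diagonal terms dominate. This effect is visible for Gaussian data in \cite[Proposition 3.1]{FangKoike}. Here we need it without higher moments.

\begin{proposition}\label{rank}
Assume (A) and (U). If (B) fails, then there is an increasing sequence $(d_n)$ for which $\Delta_n(d_n)$ does not tend to zero in probability.
\end{proposition}

\begin{proof}
Since $\|\Gamma_d\|_{HS}^2\le\|\Gamma_d\|\tau_d$, we can choose an increasing $(d_n)$ with $n\|\Sigma_n\|_{HS}^2\to0$. Put $a_i=\|Y_{ni}\|^2/n$. Then
$$
 \frac{W_n^*(d_n)-V_n(d_n)}{\tau_{d_n}}=\sum_ia_i(w_i^2-1)+\frac1n\sum_{i\ne j}(w_iw_j-1)Y_{ni}'Y_{nj}.
$$
Under $\PP\otimes\PP^*$ the last term has second moment $O(\|\Sigma_n\|_{HS}^2)=o(1/n)$. On the other hand, $\|a\|\ge m_n/\sqrt n$ and $m_n\to1$ in probability. By Lemma \ref{diag}, with probability tending to one,
$$
 \PP^*\big(W_n^*(d_n)>V_n(d_n)\big)\ge c/2 .
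$$
Let $G_n$ be the distribution function of $V_n(d_n)$. The left side is at most $1-G_n(V_n(d_n))+\Delta_n(d_n)$, and $1-G_n(V_n(d_n))\le c/4$ with probability at least $c/4$. Thus $\liminf_n\PP(\Delta_n(d_n)\ge c/4)\ge c/4$.
\end{proof}

\begin{theorem}\label{main}
Let $Z$ have centered coordinates, with $Z^{(1)}$ not a.s.\ zero.
\begin{itemize}
\item[(i)] The bootstrap works for every $d_n\to\infty$ if and only if (A), (B) and (C) hold.
\item[(ii)] It works for every nondecreasing $d_n\to\infty$ if and only if (A) and (B) hold and $m_n\to1$ a.s.\ for every such sequence.
\end{itemize}
In both cases (U) holds.
\end{theorem}

\begin{proof}
By Proposition \ref{slln} with $f_d(Z)=R_d$, condition (C) is equivalent to $m_n\to1$ a.s.\ for every $d_n\to\infty$. So (i) and (ii) are the same statement for two classes of sequences, and we treat them together.

If the conditions hold, then Lemma \ref{UI}(ii) gives (U), and Proposition \ref{reduction} shows that the bootstrap works.

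Conversely, let the bootstrap work for all sequences in the class. If (A) failed, Proposition \ref{variance} would apply to all large $d$. We could then choose $n_d\uparrow\infty$ such that, with probability at least $1/2$, $\Delta_n(d)>0.01$ for some $n_d\le n<n_{d+1}$. The bootstrap would not work for the nondecreasing sequence that equals $d$ on this block. So (A) holds. Now Lemma \ref{UI} gives (U), Proposition \ref{rank} gives (B), and Proposition \ref{reduction} gives $m_n\to1$ a.s.\ for each sequence in the class.
\end{proof}

Let $c_{n,\alpha}^*$ be the $(1-\alpha)$-quantile of $W_n^*(d_n)$ under $\PP^*$. The test of \cite{Ferger} keeps its exact asymptotic level for all sequences $Z$ found in Theorem \ref{main}.

\begin{proposition}\label{level}
Under (A), (B) and (U), $\PP(V_n(d_n)>c_{n,\alpha}^*)\to\alpha$ for every $(d_n)$ and every $\alpha\in(0,1)$.
\end{proposition}

\begin{proof}
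The event occurs exactly when $\PP^*(W_n^*(d_n)\ge V_n(d_n))\le\alpha$. By Lemma \ref{limit} the largest atom of $G_n$ tends to zero. So by Proposition \ref{reduction} this bootstrap probability equals $1-G_n(V_n(d_n))+o_{\PP}(1)$, which is asymptotically uniform on $(0,1)$.
\end{proof}

\section{The cases of square-summable, independent and stationary coordinates}

Note that (C) holds whenever $\EE\sup_dR_d<\infty$. We begin with the model of \cite{Ferger}, where sufficiency is his result.

\begin{corollary}\label{l2}
Let $Z\in l^2$ a.s. The bootstrap works for every $d_n\to\infty$, or for every nondecreasing such sequence, if and only if $\EE\|Z\|^2<\infty$.
\end{corollary}

\begin{proof}
If $\EE\|Z\|^2<\infty$, then $R_d\le\|Z\|^2/\tau_1$ and $\|\Gamma_d\|\ge\tau_1$, so (A), (B) and (C) hold. Conversely, Theorem \ref{main} gives (A) and (U). If $\tau_d\to\infty$, then $R_d\to0$ a.s., which contradicts (U) because $\EE R_d=1$.
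\end{proof}

\begin{corollary}\label{four}
Assume (A), and let $\sigma_j^2$ be the variance of $Z^{(j)}$.
\begin{itemize}
\item[(i)] Suppose that each $|Z^{(j)}|$ is stochastically smaller than $\sigma_j|\zeta|$, where $\EE\zeta^4<\infty$. Then the bootstrap works for every $d_n\to\infty$ if and only if (B) holds. This covers all Gaussian sequences.
\item[(ii)] Let $Z^{(j)}=\sigma_j\zeta_j$ with i.i.d.\ $\zeta_j$ and $\sum_j\sigma_j^2=\infty$. The bootstrap works for every $d_n\to\infty$, or for every nondecreasing such sequence, if and only if
$$
 \sup_d\frac{\sum_{j\le d}\sigma_j^2}{\max_{j\le d}\sigma_j^2}<\infty\quad\text{and}\quad\EE\zeta_1^4<\infty .
$$
\end{itemize}
\end{corollary}

\begin{proof}
(i) $R_d$ is a convex combination of squared standardized coordinates. Jensen's inequality gives $\EE(R_d-x)_+\le\EE(\zeta^2-x)_+$. By the union bound and Markov's inequality, the $n$-th term in (C) is at most $2\EE(\zeta^2-n/2)_+$. This is summable.

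(ii) The first condition is (B), so only the necessity of the fourth moment remains. Under (B) the maximum of the $\sigma_j^2$ is unbounded. Its record times $d_1<d_2<\cdots$ satisfy $\sigma_{d_n}^2\ge\delta\tau_{d_n}$ for some $\delta>0$. For this sequence $m_n$ is at least $\delta/n$ times the maximum of $n$ independent copies of $\zeta_1^2$, and these maxima are independent for different $n$. If $\EE\zeta_1^4=\infty$, then $\sum_n\min\{1,n\PP(\zeta_1^2>2n/\delta)\}=\infty$. Hence $m_n>2$ infinitely often a.s., and Theorem \ref{main}(ii) applies.
\end{proof}

Take $\sigma_j=2^j$ in (ii). If $\zeta_1$ is unbounded with a finite fourth moment, the bootstrap works although $\sup_dR_d=\infty$ a.s. If $\EE\zeta_1^4=\infty$, it is still consistent in probability by Proposition \ref{reduction}, but not almost surely for every $d_n$. So (C) can be replaced neither by an integrable envelope nor by (U).

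For stationary sequences a logarithmic moment appears, as in Smythe's strong law for double arrays \cite{Smythe}.

\begin{corollary}\label{stationary}
Let $Z$ be strictly stationary.
\begin{itemize}
\item[(i)] The bootstrap works for every nondecreasing $d_n\to\infty$ if and only if $Z^{(1)}$ has a finite variance and the spectral measure $\nu$ of $Z$ has an atom.
\item[(ii)] If in addition $\EE[(Z^{(1)})^2\log_+|Z^{(1)}|]<\infty$, it works for every $d_n\to\infty$.
\item[(iii)] Let $Z^{(j)}=\zeta_0+\zeta_j$, where the $\zeta_j$, $j\ge0$, are independent and centered with finite positive variances, and $\zeta_1,\zeta_2,\ldots$ are identically distributed. Then the bootstrap works for every $d_n\to\infty$ if and only if $\EE[\zeta_1^2\log_+|\zeta_1|]<\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Assume (A). Since $\|\Gamma_d\|^2\le\|\Gamma_d\|_{HS}^2\le\|\Gamma_d\|\tau_d$ and $\tau_d=d\tau_1$, condition (B) means that $\inf_d\|\Gamma_d\|_{HS}/d>0$. By Wiener's lemma, $\|\Gamma_d\|_{HS}^2/d^2\to\sum_\theta\nu(\{\theta\})^2$. So (B) holds exactly when $\nu$ has an atom. Jensen's inequality gives (U).

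Moreover, $m_n$ is the average of the stationary field $(Z_i^{(j)})^2/\tau_1$ over $[1,n]\times[1,d_n]$. By Tempelman's theorem \cite[Section 6.2]{Krengel}, averages of an integrable stationary field over increasing rectangles, whose sides tend to infinity, converge a.s. The limit is $1$ by the weak law. Apply Theorem \ref{main}(ii).

(ii) The maximal ergodic average of a function in $L\log L$ is integrable \cite[Section 1.6]{Krengel}. Thus $\EE\sup_dR_d<\infty$.

(iii) Here $\nu$ has an atom at zero. Sufficiency follows as in (ii) from $\tau_1R_d\le2\zeta_0^2+2d^{-1}\sum_{1\le j\le d}\zeta_j^2$. For necessity choose $b$ with $\PP(|\zeta_0|\le b)\ge1/2$, and put $K=(b+\sqrt{\tau_1})^2$. If $|\zeta_0|\le b$ and $\zeta_j^2>Knj$, then $R_j>n$. With $F=\{1,\ldots,n\}$, the $n$-th term in (C) is therefore at least
$$
 \frac14\min\Big\{1,\sum_{j\le n}\PP(\zeta_1^2>Knj)\Big\}.
$$
So (C) implies $\sum_n\sum_{j\le n}\PP(\zeta_1^2>Knj)<\infty$. The number of pairs $j\le n$ with $nj<x$ is of order $x\log x$, which gives the assertion.
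\end{proof}

\section{The case where only the covariance is given}

Ferger's hypothesis is a condition on the covariance alone. We now find the weakest condition of this kind, for any method.

Let $\Gamma$ be a positive semidefinite infinite matrix with $\Gamma(1,1)>0$, and let $\mathcal P(\Gamma)$ be the class of centered sequences with covariance $\Gamma$. The Gram--Schmidt procedure gives $\Gamma=LL'$ with $L$ lower triangular. The $l$-th column of $L$ is taken to be zero if $Z^{(l)}$ is a linear combination of its predecessors. Then
$$
 \tau_{d,k}=\sum_{j\le d}\sum_{l>k}L(j,l)^2
$$
is the total variance left in the first $d$ coordinates after linear regression on the first $k$. An \emph{estimator} is a family $\widehat G_{n,d}$ of distribution functions, depending measurably on $c_d(Z_1),\ldots,c_d(Z_n)$. It may use $\Gamma$. It is \emph{consistent} for $Z$ and $(d_n)$ if
$$
 \sup_x\big|\widehat G_{n,d_n}(x)-\PP(V_n(d_n)\le x)\big|\to0\quad\text{in probability.}
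$$
The lower bound below hides variance on rare events, an idea that goes back to Bahadur and Savage \cite{Bahadur}. We have to do so along a single fixed sequence and without changing $\Gamma$.

\begin{theorem}\label{lower}
The following are equivalent.
\begin{itemize}
\item[(a)] $\lim_{k\to\infty}\sup_d\tau_{d,k}/\tau_d=0$.
\item[(b)] $\Delta_n(d_n)\to0$ in probability for every $Z\in\mathcal P(\Gamma)$ and every $d_n\to\infty$.
\item[(c)] Some estimator is consistent for every $Z\in\mathcal P(\Gamma)$ and every nondecreasing $d_n\to\infty$.
\end{itemize}
If the rows of $\Gamma$ are square-summable, then (a) holds if and only if $\tr\Gamma<\infty$. If they are square-summable and $\tr\Gamma=\infty$, then for any prescribed $d_n\to\infty$, however slow, every estimator is inconsistent for some $Z\in\mathcal P(\Gamma)$.
\end{theorem}

\begin{proof}
Assume (a) and let $Z\in\mathcal P(\Gamma)$. Let $\xi$ be a vector of at most $k$ orthonormal variables with the same linear span as $Z^{(1)},\ldots,Z^{(k)}$. Regression gives $c_d(Z)=B\xi+r$, where $\|B\|_{HS}^2=\tau_d-\tau_{d,k}$ and $\EE\|r\|^2=\tau_{d,k}$. Hence
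$$
 R_d\le2\|\xi\|^2+2\|r\|^2/\tau_d,\qquad\|\Gamma_d\|\ge(\tau_d-\tau_{d,k})/k .
$$
With (a), these bounds give (U) and (B). So (b) follows from Proposition \ref{reduction}. Clearly (b) implies (c).

Suppose that (a) fails, and fix an estimator. Since $\tau_{d,k}$ decreases in $k$, there is a $\delta\in(0,1]$ such that for every $k$ some $d>k$ satisfies $\tau_{d,k}\ge\delta\tau_d$. Put $\kappa=\delta^2/2000$. We construct centered orthonormal variables $\xi_1,\xi_2,\ldots$ in independent blocks and set $Z=L\xi$, so that $Z\in\mathcal P(\Gamma)$.

Assume that $\xi_1,\ldots,\xi_k$ have been constructed and have finite fourth moments. Choose $n$ larger than all sample sizes used before and at least $\EE(\xi_1^2+\cdots+\xi_k^2)^2$. Then choose $d>k$ with $\tau_{d,k}\ge\delta\tau_d$. Let $H$ be the contribution of $\xi_1,\ldots,\xi_k$ to $n^{-1/2}\sum_{i\le n}c_d(Z_i)$. By (\ref{fourth}), $\EE\|H\|^4\le4\tau_d^2$. Define the next block by
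$$
 (\xi_{k+1},\ldots,\xi_d)=\pi^{-1/2}IN,
$$
where $I$ is Bernoulli($\pi$), $N$ is a standard normal vector, and the two are independent. We compare the choices $\pi=\kappa^2/n$ and $\pi=\kappa/n$ at the point $x=\delta\tau_d/(2\kappa)$.

For the first choice, $V_n(d)=\|H\|^2$ unless one of the $n$ indicators equals one. Therefore
$$
 \PP(V_n(d)>x)\le\kappa^2+4\tau_d^2/x^2\le17\kappa^2/\delta^2<\kappa/100 .
$$
For the second choice, exactly one indicator equals one with probability at least $\kappa/2$. Given this event, $V_n(d)=\|H+\kappa^{-1/2}G\|^2$, where $G$ is centered Gaussian, independent of $H$, and $\EE\|G\|^2=\tau_{d,k}$. By the Paley--Zygmund inequality, $\|G\|^2>\tau_{d,k}/2$ with probability at least $1/12$. For at least one of the two signs of $G$, adding $H$ does not decrease the norm. Thus
$$
 \PP(V_n(d)>x)\ge\kappa/48 .
$$
The two distribution functions differ at $x$ by more than $\kappa/100$.

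The two samples can be coupled so that all indicators vanish in both with probability at least $1-\kappa$. On this event the samples coincide, and so do the two values of $\widehat G_{n,d}(x)$. Consequently, for one of the two choices of $\pi$,
\begin{equation}\label{failure}
 \PP\Big(\big|\widehat G_{n,d}(x)-\PP(V_n(d)\le x)\big|>\kappa/200\Big)\ge\frac{1-\kappa}2\ge\frac13 .
\end{equation}
Keep this choice and repeat the step with $d$ in place of $k$. As $L$ is lower triangular, later blocks do not alter $c_d(Z)$. So (\ref{failure}) holds for the final $Z$ along a sequence of pairs $(n,d)$ that increases in both components. Extend it to a nondecreasing sequence $(d_n)$. This shows that (c) fails.

Finally, $\tau_{d,k}\le\sum_{j>k}\Gamma(j,j)$, so a finite trace implies (a). Let the rows of $\Gamma$ be square-summable and $\tr\Gamma=\infty$. Every column of $L$ is a finite linear combination of columns of $\Gamma$, and hence lies in $l^2$. So for fixed $k$ the difference $\tau_d-\tau_{d,k}$ is bounded in $d$, and $\tau_{d,k}/\tau_d\to1$. Thus (a) fails. Moreover, given $d_n\to\infty$, each step of the construction can be carried out with $\delta=1/2$ and $d=d_n$, by taking $n$ large.
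\end{proof}

Condition (a) is strictly weaker than a finite trace, since it holds for every $\Gamma$ of finite rank. But for uncorrelated or banded coordinates, the last part of Theorem \ref{lower} shows that Ferger's assumption is the best possible condition on the covariance, whatever the method and whatever the rate $d_n\to\infty$.

\begin{thebibliography}{99}

\bibitem{Bahadur} Bahadur, R.R., Savage, L.J.: The nonexistence of certain statistical procedures in nonparametric problems. Ann. Math. Statist. 27, 1115--1122 (1956)

\bibitem{Bai} Bai, Z., Saranadasa, H.: Effect of high dimension: by an example of a two sample problem. Statist. Sinica 6, 311--329 (1996)

\bibitem{ChenQin} Chen, S.X., Qin, Y.-L.: A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38, 808--835 (2010)

\bibitem{CsorgoMason} Cs\"org\H{o}, S., Mason, D.M.: Bootstrapping empirical functions. Ann. Statist. 17, 1447--1471 (1989)

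\bibitem{Erdos} Erd\H{o}s, P.: On a theorem of Hsu and Robbins. Ann. Math. Statist. 20, 286--291 (1949)

\bibitem{Erickson} Erickson, K.B.: The strong law of large numbers when the mean is undefined. Trans. Amer. Math. Soc. 185, 371--381 (1973)

\bibitem{FangKoike} Fang, X., Koike, Y.: Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. arXiv:2009.00339

\bibitem{Ferger} Ferger, D.: Tests for the mean of high-dimensional data. arXiv:2605.16033 (2026)

\bibitem{Giessing} Giessing, A., Fan, J.: A bootstrap hypothesis test for high-dimensional mean vectors. arXiv:2309.01254 (2023)

\bibitem{GZ89} Gin\'e, E., Zinn, J.: Necessary conditions for the bootstrap of the mean. Ann. Statist. 17, 684--691 (1989)

\bibitem{GZ90} Gin\'e, E., Zinn, J.: Bootstrapping general empirical measures. Ann. Probab. 18, 851--869 (1990)

\bibitem{Hall} Hall, P.: Asymptotic properties of the bootstrap for heavy-tailed distributions. Ann. Probab. 18, 1342--1360 (1990)

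\bibitem{HsuRobbins} Hsu, P.L., Robbins, H.: Complete convergence and the law of large numbers. Proc. Nat. Acad. Sci. USA 33, 25--31 (1947)

\bibitem{Krengel} Krengel, U.: Ergodic Theorems. De Gruyter, Berlin (1985)

\bibitem{Mammen} Mammen, E.: Bootstrap, wild bootstrap, and asymptotic normality. Probab. Theory Related Fields 93, 439--455 (1992)

\bibitem{Naumov} Naumov, A., Samsonov, S., Spokoiny, V., Ulyanov, V.: Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722 (2026)

\bibitem{Pouzo} Pouzo, D.: Bootstrap consistency for quadratic forms of sample averages with increasing dimension. Electron. J. Statist. 9, 3046--3097 (2015)

\bibitem{Smythe} Smythe, R.T.: Strong laws of large numbers for $r$-dimensional arrays of random variables. Ann. Probab. 1, 164--170 (1973)

\bibitem{WangXu} Wang, R., Xu, W.: An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. arXiv:2108.01860

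\bibitem{XuZhangWu} Xu, M., Zhang, D., Wu, W.B.: $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244 (2014)

\bibitem{Zhilova} Zhilova, M.: Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195 (2026)

\end{thebibliography}

\end{document}
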